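# Critical window and rough volatility in a dilute Grand Canonical Minority Game without producers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the fluctuations of price and volume inside a critical window of the Grand Canonical Minority Game. There are $N$ traders who choose deterministically and have a small incentive $\varepsilon$ to trade. There are no producers, and information does not recur. For $\varepsilon$ of order $N^{-2/3}$, after a polynomial transient or in any stationary state, the rescaled price converges to a stochastic volatility model driven by fractional Brownian motion with Hurst index $1/4$. In the stationary limit returns are uncorrelated and volatility is clustered and rough. The kurtosis tends to 3 at one end of the window and diverges at the other. For quenched strategies on $P\ge 2N$ information states we prove a lower bound on the kurtosis, which diverges in a narrower window even at fixed $N/P$.

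---

Price changes in financial markets are almost uncorrelated. Yet they are far from Gaussian, and their size is correlated in time and with the traded volume [1]. Volatility is also *rough*: its increments resemble those of a fractional Brownian motion with Hurst index well below $1/2$ [2]. A basic aim of agent based modeling is to derive such behavior from the rules that traders follow.

Challet and Marsili [3] found fat tails and volatility clustering in simulations of a minimal Grand Canonical Minority Game (GCMG). They traced them to a feedback: the noise that moves agents in and out of the market is as strong as the volatility these agents create. Their analytic solution is Gaussian, however. The anomalies occupy a window that closes as the system grows, and they estimated its width by a signal to noise argument. The inside of the window lies beyond the methods used to solve the model [4].

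In this Letter we obtain the full scaling limit inside such a window, for a market without producers in which information does not recur. We then show that the anomalies survive, in a narrower window, with quenched strategies at fixed $N/P\le1/2$.

Several earlier ideas are close to ours. Bouchaud, Giardina and Mézard [5] argued that activity governed by random walk scores has a square root variogram. This anticipates our Hurst index, but not the feedback, which here makes the fluctuations as large as the volume itself. The rigorous derivations of rough volatility in Ref. [6] assume a nearly critical Hawkes process with a power law kernel, whereas the GCMG has no power law in its definition. Dembo and Tsai [7] proved that the extreme particle of the Atlas model, started from its explicit invariant measure, converges to the fractional Brownian motion that appears below. We borrow their use of backward heat kernels as test functions, but have no explicit invariant measure at our disposal. Random differential equations of the type we obtain were studied as volatility models by McCrickerd [8].

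In the GCMG, agent $i=1,\dots,N$ holds a score $U_i(t)$ and a strategy $a_i^\mu=\pm1$, $\mu=1,\dots,P$, with independent fair entries. At each step a state $\mu(t)$ is drawn uniformly, and we write $a_i(t)=a_i^{\mu(t)}$. The agent is active, $\phi_i(t)=1$, if $U_i(t)>0$. Otherwise $\phi_i(t)=0$. The dynamics is

$$
U_i(t+1)=U_i(t)-a_i(t)A(t)+\varepsilon,\qquad A(t)=\sum_i\phi_i(t)a_i(t),\tag{1}
$$

with $\log p(t+1)=\log p(t)+A(t)$. This is the model of Ref. [3] with $\Gamma=\infty$, $N_p=0$ and threshold $\epsilon=-\varepsilon<0$. The volume is $n_t=\sum_i\phi_i(t)$ and the cumulated volume is $S_t=\sum_{u<t}n_u$. In the *dilute* game, $P=\infty$, all the $a_i(t)$ are independent fair signs.

Let $B$ be the centered Gaussian process on $\mathbb R$ with $B(0)=0$ and

$$E[B(s)-B(s')]^2=\sqrt{2|s-s'|/\pi}.$$

Let $W$ be an independent two-sided Brownian motion.

**Theorem 1.** *Consider the dilute game with $N^{2/3}\varepsilon\to m\in(0,\infty)$, and suppose $\max_i|U_i(0)|\le N^3$ with probability tending to one. Fix any $s_*\in[N^7,N^8]$ and let $t_*$ be the first time with $S_t\ge s_*$. Then, in law and locally uniformly in $\tau\in\mathbb R$,*

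$$
\Big(N^{-1/3}n_{t_*+\lfloor N\tau\rfloor},\;N^{-2/3}\log\frac{p(t_*+\lfloor N\tau\rfloor)}{p(t_*)}\Big)\Longrightarrow\big(X_\tau,\,W(Y_\tau)\big),
$$

*where*

$$
X_\tau=X_0+2\big[m\tau-Y_\tau+B(Y_\tau)\big],\qquad Y_\tau=\int_0^\tau X_{\tau'}\,d\tau'.\tag{2}
$$

*Almost surely Eq. (2), with $X_0$ among the unknowns, has exactly one continuous solution $X\ge0$ on $\mathbb R$ such that $X_\tau=O(1+|Y_\tau|^{1/3})$.*

For deterministic initial scores the same holds when $P\ge N^{19}$, the probability including the strategies. Indeed, with high probability no state recurs in the first $N^9$ trading steps.

If $B$ were a Brownian motion, Eq. (2) would be the Heston model written as a time change. Its origin $\tau=0$ is a typical *trade*. To pass to a typical *time*, let $\tau(s)$ be the inverse of $Y$ and define a process $X^*$ by

$$
E\,\Phi(X^*)=m\,E\int_0^{\tau(1)}\Phi(X_{\tau+\cdot})\,d\tau .\tag{3}
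$$

**Theorem 2.** *Consider the dilute game with $N^{2/3}\varepsilon\to m\in(0,\infty)$, in any stationary state. Such states exist, for instance, for rational $\varepsilon$. The convergence of Theorem 1 holds with $t_*=0$ and with $X^*$ in place of $X$. The single step return $N^{-1/6}A(t)$ converges in law to $\sqrt{X_0^*}$ times an independent standard Gaussian. The limit has the following properties.*

*(a) Its kurtosis $K(m)$ exceeds 3. It tends to 3 as $m\to\infty$, and $mK(m)$ has a positive limit as $m\to0$.*

*(b) Returns over disjoint intervals are uncorrelated. Their squares are positively correlated when the intervals are short and close enough.*

*(c) On any compact interval where it is positive, $X^*$ is Hölder continuous of every order below $1/4$ and of no order above $1/4$.*

*(d) $EX^*_0=m$, and $\log \mathrm{Prob}\{X^*_0>x\}\sim-\frac29\sqrt{3\pi}\,x^{3/2}$ as $x\to\infty$.*

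The mechanism is the following. On the clock $S$, the scores diffuse at unit rate. Each active agent loses one unit per step through its own market impact, so the active agents together feel a total force equal to one, however many they are. This force sets the density of scores just below the threshold to 2. A density $\rho$ at the threshold sustains $\rho n/2$ active agents when the variance per step is $n$. Hence $\rho=2$ is exactly the value at which the feedback of Ref. [3] is marginal.

The volume is then free to follow the edge of the cloud of scores, which wanders as $S^{1/4}$. The restoring drift is of order $S/N$. The two balance at $S\sim N^{4/3}$, where the volume changes by $N^{1/3}$. We now turn this picture into a proof.

We write $f\prec g$ if $f\le N^{o(1)}g$, with a deterministic factor, uniformly in all variables, on one event of probability $1-o(1)$. We write $O_\prec(g)$ for a quantity whose modulus is $\prec g$. The symbol $\Lambda$ stands for a sufficiently large factor $N^{o(1)}$, and *negligible* means smaller than every power of $1/N$. The *lag* between two times is the difference of their values of $S$. A step is *idle* if $n=0$ and *trading* otherwise. We only consider $S_t\le N^9$.

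For weights $w_i$ known before a step, the variable

$$\omega=\sum_iw_i(a_iA-\phi_i)=\sum_{i\ne j}w_i\phi_ja_ia_j$$

has conditional mean zero and conditional variance

$$
v+\Big(\sum_i w_i\phi_i\Big)^2-2\sum_iw_i^2\phi_i\le 2v,\qquad v=n\sum_iw_i^2.\tag{4}
$$

Quadratic forms in independent signs satisfy $\|\omega\|_q\le(q-1)\|\omega\|_2$ for $q\ge2$ [9]. Hence $Ee^{\theta\omega}\le e^{C\theta^2v}$ for $|\theta|\le c/\sqrt v$. The exponential supermartingale, stopped before $\sum v$ exceeds $V$, gives

$$
\mathrm{Prob}\Big\{\Big|\sum\omega\Big|>z\sqrt V,\ \sum v\le V\Big\}\le Ce^{-cz}.\tag{5}
$$

Take $z=\log^2N$ and a union bound over dyadic $V$, over all stretches of trading steps, and over a polynomially fine grid of the parameters in the weights used below. This yields $|\sum\omega|\prec(\sum v)^{1/2}+N^{-10}$ for all of them at once, so the parameters may be chosen after the fact. The choice $w=\phi$ gives $\omega=A^2-n$, and in particular $|A|\prec\sqrt n$. Lemmas 1–5 are deterministic consequences of these bounds.

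**Lemma 1.** *If $S_t\ge N^6$, then $\max_i|U_i(t)|\prec N$.*

*Proof.* Over a lag $r$, the score $U_i$ changes by $\sum(\varepsilon-\phi_i)+O_\prec(\sqrt r)$. The mean score $\bar U$ changes by $\sum(\varepsilon-n/N)+O_\prec(\sqrt{r/N})$. While $i$ is active, the first sum is at most $-r/2N$. So $U_i\prec N^3$ always. Once $S_t\ge N^5$, active spells have lag $\prec N^2$ and $U_i\prec N$.

Let $r_i$ be the lag since $i$ was last active, or since time 0 if it never was. Over this stretch $U_i-\bar U$ increases by at least $r_i/2N-O_\prec(N)$, starting from at least $-O_\prec(N^3)$. Since $\sum_i(U_i-\bar U)=0$, we get $\sum_ir_i\prec N^5$.

For $S_t\ge N^6$, each stretch therefore starts at an active time with $S\ge N^5$. Hence

$$U_i-\bar U\ge r_i/2N-O_\prec(N),$$

and the mean of the $r_i$ is $\prec N^2$. Finally $U_i\ge-O_\prec(\sqrt{r_i})$, so $\bar U\ge-O_\prec(N)$. ∎

We pass to a moving frame by setting

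$$
b_t=S_t/N-\varepsilon t,\qquad Z_i=U_i+b_t,\qquad \kappa_t=\frac1N\sum_iZ_i+\frac N2 .
$$

Then $\Delta Z_i=-a_iA+n/N$, and $i$ is active if and only if $Z_i>b_t$. The martingale $\kappa$ moves by $O_\prec(\sqrt{r/N})$ over a lag $r$. By Lemma 1, $b_t$ and all the $Z_i$ lie within $O_\prec(N)$ of $\kappa_t$.

Let $G_r$ be the centered Gaussian density of variance $r$, and let $\xi_r$ be Gaussian with mean $r/N$ and variance $r$. Our test function is

$$
g_r(x)=E\Big[\Big(1-\frac{x-\xi_r}{N}\Big)\mathbf 1\{\xi_r\le x\}\Big].
$$

It satisfies $\partial_rg=\frac12g''-g'/N$, and

$$
g_r'(x)=G_r\Big(x-\frac rN\Big)-\frac{\mathrm{Prob}\{\xi_r\le x\}}N,\qquad -g_r''(x)=\pi_r(x):=\frac xr\,G_r\Big(x-\frac rN\Big).
$$

For $x>0$, the function $r\mapsto\pi_r(x)$ is the first passage density at $x$ of a Brownian motion with drift $1/N$, so it has integral one. Also $\pi_r(-x)=-e^{-2x/N}\pi_r(x)$. Put $D_r(x)=g_r'(0)-g_r'(x)=\int_0^x\pi_r$. Then

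$$
D_r\ge0,\qquad \int_0^\infty D_r(x)\,dr=x\quad(x\ge0),\qquad\int_0^\infty g_r'(0)\,dr=\frac N2.\tag{6}
$$

We only use arguments $|x|\prec N$, for which lags $r>\Lambda N^2$ contribute negligibly. For smaller $r$ and $j\ge1$ we have $|g_r^{(j)}|\prec r^{-j/2}$. These derivatives are negligible unless $|x|\prec\sqrt r$, apart from the term of size at most $1/N$ in $g'$. Moreover $|\pi_r(x)|\le|x|r^{-3/2}$.

For integer $s$ define

$$
M(s,k)=\sum_{u:\ s-N^3\le S_u<S_{u+1}\le s}\ \sum_i g'_{s-S_u}\big(k-Z_i(u)\big)\,\big[a_i(u)A(u)-\phi_i(u)\big].
$$

The *edge* of the cloud, and its height above the threshold, are

$$
\zeta_t=\kappa_t-M(S_t,\kappa_t),\qquad T_t=\zeta_t-b_t .
$$

For $N^{1/3}\le h\le N$, let $\mathcal H(h)$ be the statement that, at all late times,

$$
\max_iU_i\prec h,\qquad |T_t|\prec h,\qquad\text{every interval of length $h$ contains $\prec h$ scores.}
$$

It implies $n_t\prec h$. Here *late* initially means $N^6\le S_t\le N^9$. Each argument below trims $O(N^3)$ from the ends of this range, which is harmless.

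Given $h$, put $\eta=h^{3/4}$ and $r_0=\lceil\eta^2\rceil$. A smoothed count of the agents above $k$ is

$$
\Psi_t(k)=\sum_iE_\xi\Big[\Big(1+\frac{Z_i(t)+\xi_{r_0}-k}N\Big)\mathbf 1\{Z_i(t)+\xi_{r_0}>k\}\Big].
$$

For $r>r_0$, let $u$ be the step with $S_u\le S_t+r_0-r<S_{u+1}$. We denote by $\langle\cdot\rangle_r$ the average over the agents active at step $u$, and write $y=Z_i(u)-\zeta_u=U_i(u)-T_u$.

**Lemma 2.** *$\mathcal H(N)$ holds. If $\mathcal H(h)$ holds, then every interval of length $\eta$ contains $\prec\eta$ scores, and*

$$
|\zeta_t-\zeta_u|\prec h^{1/2}+r^{1/4}\quad\text{at lags } r\prec N^2,\tag{7}
$$

$$
\Psi_t(\zeta_t+x)=-x+\int_{r_0}^{N^3}\langle D_r(x-y)\rangle_r\,dr+O_\prec(\eta+|x|^{1/2})\quad\text{for }|x|\prec N.\tag{8}
$$

*Proof.* We first bound $M$, using only the density part of $\mathcal H(h)$. At lag $r$ we have $\sum_i(g_r')^2\prec(h+\sqrt r)/r$. The terms of $M$ with lag at most $R$ therefore sum to $O_\prec\big((h+\sqrt R)^{1/2}\big)$. In particular $|M|\prec\sqrt N$. The density condition is trivial for $h=N$, so this and Lemma 1 prove $\mathcal H(N)$.

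To compare two values of $M$, take $R=(h+|k-k'|)^2+2|s-s'|$. At lags $r>R$ the weights differ by $O_\prec(\sqrt R/r)$ on $\prec\sqrt r$ agents, and negligibly on the others. These lags contribute $\sum v\prec\sqrt R$. Hence

$$
|M(s,k)-M(s',k')|\prec(h+|k-k'|)^{1/2}+|s-s'|^{1/4},\tag{9}
$$

and Eq. (7) follows.

Now set $s=S_t+r_0$ and follow $\sum_ig_{s-S_u}(k-Z_i(u))$ from lag $N^3$, where it is negligible, up to $u=t$. We have $n\prec h\ll r_0$. Taylor's formula and the equation for $g$ give, for one agent in one step, the increment

$$
g_r'\phi_i+g_r'\,(a_iA-\phi_i)+\tfrac12g_r''\,(A^2-n)+O_\prec(n^{3/2}r^{-3/2}).
$$

The last two terms concern $\prec h+\sqrt r$ agents. The remainders add up to

$$\prec\sqrt h\int_{r_0}^{N^3}(h+\sqrt r)r^{-3/2}dr\prec\eta.$$

The third terms form a martingale with $\sum v\prec h\int_{r_0}^{N^3}(h+\sqrt r)^2r^{-2}dr\prec\eta^2$. The second terms add up to $M(S_t,k)+O_\prec(\sqrt h)$, by the bounds just proved. The first terms form a Riemann sum for $\int\langle g_r'(k-Z)\rangle_r\,dr$, with error $O_\prec(h/\eta)$.

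Since $\sum_ig_{r_0}(k-Z_i)=N/2+\kappa_t-k+r_0/N-\Psi_t(k)$, Eq. (6) gives

$$
\Psi_t(k)=\kappa_t-M(S_t,k)-k+\int_{r_0}^{N^3}\langle D_r(k-Z)\rangle_r\,dr+O_\prec(\eta).\tag{10}
$$

As $|\pi_r|\prec1/r$, the integral is Lipschitz in $k$ with constant $\prec1$. Thus $\Psi_t(k)-\Psi_t(k+\eta)\prec\eta$. Every agent contributes a nonnegative amount to this difference, and those within $\eta$ of $k$ contribute at least a constant. This proves the density bound.

Finally put $k=\zeta_t+x$. By Eq. (9) and $|\zeta_t-\kappa_t|\prec\sqrt N$, the first three terms of Eq. (10) equal $-x+O_\prec(\eta+|x|^{1/2})$. Also $k-Z_i(u)=x-y+\zeta_t-\zeta_u$. Dropping $\zeta_t-\zeta_u$ costs

$$
\prec\int_{r_0}^{N^3}(h^{1/2}+r^{1/4})\min\big\{r^{-1},\,(h+|x|+r^{1/4})r^{-3/2}\big\}\,dr\prec(h+|x|)^{1/2}.\qquad∎
$$

The positivity of $D_r$ makes Eq. (8) self-improving. This takes the place of an explicit stationary state.

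**Lemma 3.** *$\mathcal H(N^{1/3})$ holds.*

*Proof.* Let $q=\max(\eta,N^{1/3})$ and $h'=(h^2q)^{1/3}$, so that $q\le h'\le h$. We show that $\mathcal H(h)$ implies $\mathcal H(h')$. This suffices, because finitely many iterations from $h=N$ bring the exponent arbitrarily close to $1/3$. The density condition is given by Lemma 2.

We first bound $T$ from above. Take $x=-T_t+\Lambda\eta$ in Eq. (8). Inactive agents contribute negligibly to the left side, and $D_r\ge0$, so

$$
T_t\le n_t\big(1+O_\prec(h/N)\big)+O_\prec(\eta).\tag{11}
$$

Let $u\le t$ be the last time with $n_u\le2N\varepsilon$, at lag $r$. Then $b_t-b_u\ge r/2N-1$, and Lemma 1 forces $r\prec N^2$. Thus

$$
T_t\le T_u+\zeta_t-\zeta_u-r/2N+1.\tag{12}
$$

Since $\sup_r(\Lambda r^{1/4}-r/2N)\prec N^{1/3}$, Eqs. (7) and (11) give $T_t\prec q$.

Next take $x=\Lambda h$, so large that $|y|\le x/2$ for all active agents and $\Psi_t(\zeta_t+x)$ is negligible. Equations (6) and (8) give

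$$
\int_{r_0}^{N^3}\Big\langle\int_{x-y}^x\pi_r(x')\,dx'\Big\rangle_r dr=O_\prec(\eta).
$$

Active agents have $y\ge-T_u\ge-O_\prec(q)$, so those with $y<0$ contribute at least $-O_\prec(q)$. Those with $y>0$ contribute positively at every lag.

Let $r_1=\min(x^2,Nx)$. For $|r-r_1|\le2h^2$ and $x'\in[x-h,x]$, we have $|x'-r/N|\le C\sqrt r$, and hence $\pi_r(x')\ge c/x^2$. Therefore

$$\int_{|r-r_1|\le2h^2}\langle y^+\rangle_r\,dr\prec h^2q.$$

Now $y^+\ge U_i+T^--T^+$. Letting $t$ vary, we obtain for every late interval $I$ of length $h^2$

$$
\sum_{u:\,S_u\in I}\Big[\sum_iU_i^+(u)+n_uT_u^-\Big]\prec h^2q.\tag{13}
$$

This gives the lower bound on $T$. Indeed $b$ rises by at most $r/N$ over a lag $r$, so for $u\le t$

$$
T_u\le T_t+r/N+O_\prec(h^{1/2}+r^{1/4}).\tag{14}
$$

At lags $r\le h'^2$ this implies $T_u^-\ge T_t^--O_\prec(h')$. By Eq. (13), $T_t^-\prec h'+h^2q/h'^2=2h'$.

It remains to bound the scores. At least half of the active agents have scores at most $2\sum_iU_i^+/n$. The density bound then gives $n^2\prec\sum_iU_i^++\eta n$. By Eq. (13), $\sum n_u^2\prec q(h^2+r)$ over any stretch of lag $r$. By the Cauchy–Schwarz inequality, such a stretch has at least $r^2/[\Lambda q(h^2+r)]$ steps.

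An active spell starts with $U_i\prec\sqrt h$ and has drift $\varepsilon-1$ per step. So after a lag $r$ within the spell,

$$
U_i\le\Lambda\sqrt h+\Lambda\sqrt r-\frac{r^2}{2\Lambda q(h^2+r)}.
$$

The last two terms have a positive sum only if $\sqrt r\prec h'$. Hence $U_i\prec h'$. ∎

From now on $h=N^{1/3}$ and $\eta=N^{1/4}$. The next lemma shows that the market reaches the marginal density 2 by itself.

**Lemma 4.** *At late times, for $\Lambda N^{1/3}\le x\prec N^{3/4}$,*

$$
\#\{i:Z_i>\zeta_t-x\}=2x+O_\prec(\mathcal E),\qquad\mathcal E=N^{1/4}+\frac{N^{2/3}}x+\sqrt x+\frac{x^2}N.\tag{15}
$$

*Moreover $T_t\ge-O_\prec(N^{1/4})$. Each of $\zeta,b,T$ varies by $O_\prec(N^{1/4})$ over lags up to $N^{3/4}$.*

*Proof.* Expand $D_r(\pm x-y)$ to first order in $y$. The remainder is at most $Cy^2r^{-3/2}e^{-x^2/16r}$, whose integral is $\prec N^{2/3}/x$. At $+x$ the left side of Eq. (8) is negligible, so

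$$
\mathcal I:=\int_{r_0}^{N^3}\pi_r(x)\langle y\rangle_r\,dr=O_\prec(\mathcal E).
$$

At $-x$, Eq. (8) gives

$$\Psi_t(\zeta_t-x)=x+\int_0^xe^{-2x'/N}dx'+e^{-2x/N}\mathcal I+O_\prec(\mathcal E).$$

By the density bound, the left side differs from the count by $O_\prec(\eta+x^2/N)$. This proves Eq. (15).

Now take $x=N^{5/12}$, for which $\mathcal E\prec N^{1/4}$. At lags $r\le N$, Eq. (14) gives $y\ge-T_t-O_\prec(N^{1/4})$. Larger lags have $\pi_r(x)$-mass at most $N^{-1/12}$, and $|y|,|T_t|\prec N^{1/3}$. So $\mathcal I\ge-T_t-O_\prec(N^{1/4})$, which is the bound on $T_t$.

Over a lag $N^{3/4}$, the edge moves by $O_\prec(N^{3/16})$, and the trading steps move $b$ by $O(N^{1/12})$ in total. Idle steps only raise $T$, and by Eq. (11) they occur only when $T\prec N^{1/4}$. Together with the lower bound on $T$, this proves the last claim. ∎

We can now show that the volume follows the edge.

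**Lemma 5.** *Uniformly at late times, $n_t=2T_t+o(N^{1/3})$.*

*Proof.* Fix $t$, and put $L=N^{1/1000}$ and $\vartheta=L^{-3}$. Use the local variables

$$
\sigma=\frac{S-S_t}{N^{2/3}}\in[-L^5,0],\qquad z_i=\frac{Z_i-b_t}{N^{1/3}},\qquad\nu=\frac n{N^{1/3}},\qquad\hat T=\frac{T_t}{N^{1/3}}.
$$

By Lemma 4 the threshold stays within $O_\prec(N^{-1/12})$ of $z=0$. Let $\chi$ be smooth and nondecreasing, equal to 0 below $-1$ and to 1 above 1. Set

$$
F(\sigma,k)=N^{-1/3}\sum_i\chi\big((z_i-k)/\vartheta\big),\qquad |k|\le L,
$$

extended as a step function of $\sigma$. The density bound gives $|F'|\prec1$, $|F''|\prec1/\vartheta$ and $\nu=F(\sigma,0)+O_\prec(\vartheta)$. Lemmas 3 and 4 give

$$
F(\sigma,L)=0,\qquad F(\sigma,-L)=2L+2\hat T+O_\prec(1/L).\tag{16}
$$

Expand the increments of $F$ as in Lemma 2. Over a $\sigma$-interval of length at most one, the two martingales contribute $O_\prec(N^{-1/6}\vartheta^{-1})$. The cubic remainder contributes $O_\prec(N^{-1/6}\vartheta^{-2})$, and the drift $n/N$ contributes $O_\prec(N^{-2/3})$. What is left is $\int(\frac12F''-j)\,d\sigma$, where

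$$j=\frac1{n\vartheta}\sum_i\phi_i\,\chi'\big((z_i-k)/\vartheta\big)\le \frac C\vartheta.$$

Since the threshold is within $\vartheta$ of zero,

$$
-\frac{F'}\nu\mathbf 1_{k>2\vartheta}\le j\le-\frac{F'}\nu\mathbf 1_{k>-2\vartheta}.
$$

Let $\hat F$ be the average of $F$ over $[\sigma-\vartheta^2,\sigma]$. Then $\hat F=F+O_\prec(\vartheta)$.

Suppose $\nu\ge\lambda$ on $[\sigma_0,0]$, where $1/\log N\le\lambda\prec1$. Then, after time $\sigma_0+\vartheta^2$,

$$
\partial_\sigma\hat F\ge\tfrac12\hat F''+\lambda^{-1}\mathbf 1_{k>-2\vartheta}\hat F'-N^{-1/7}.
$$

Run the diffusion with this generator from $k=0$. It leaves $[-L,L]$ within time $L^3$, except with negligible probability. Its scale function shows that it leaves at $-L$ with probability $\lambda/(2L+\lambda)+O(\vartheta/L)$. Apply Itô's formula to $\hat F$ along this diffusion, with $\sigma$ running backwards. By Eq. (16), on $[\sigma_0+2L^3,0]$,

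$$
\nu\ge\lambda+\frac{\lambda(2\hat T-\lambda)}{2L+\lambda}-O_\prec(L^{-2}).
$$

If instead $\nu\le\lambda$, the other bound on $j$ gives the reverse inequality, with the sign of the error changed.

As long as $\lambda$ is at least $1/\log N$ away from $2\hat T$, each round moves the bound towards $2\hat T$ by at least $1/(3L\log^2N)$. The upper bound starts from $\nu\prec1$. The lower bound is needed only if $\hat T\ge2/\log N$, and then it starts from $\nu\ge\hat T-O_\prec(N^{-1/12})$, by Eq. (11). After $\prec L$ rounds, which take a time $\prec L^4$, we have $|\nu-2\hat T|\le C/\log N$. ∎

The edge does not move in idle steps, so it is a function of $S$. Define $B^N(s)=N^{-1/3}(\zeta_t-\zeta_{t_*})$ at $s=(S_t-S_{t_*})/N^{4/3}$, and interpolate linearly.

**Lemma 6.** *$B^N\Rightarrow B$ locally uniformly. The supremum of $|B^N(s)|/(1+|s|)^{1/3}$ over $|s|\le\Lambda N^{2/3}$ is tight.*

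*Proof.* Let $u_0$ be the first time with $S\ge s_*-N^{3/2}$, and let $k=\kappa_{u_0}$. Consider integers $s,s'$ within $LN^{4/3}$ of $s_*$, with $L$ as above. Let $\tilde M(s)$ be the part of $M(s,k)$ with $u\ge u_0$. Its weights are predictable.

On this range $|\kappa_t-k|\prec N^{1/4}$. The steps before $u_0$ contribute to $M(s,k)-M(s',k)$ with

$$\sum v\prec|s-s'|^2\int_{N^{3/2}/2}^\infty r^{-5/2}dr\prec L^2N^{5/12}.$$

By Eq. (9), the increments of $\zeta$ are therefore those of $-\tilde M$, up to $o(N^{1/3})$.

For the steps in $\tilde M$ we have $|k-\zeta_u|\prec\sqrt N$. By Lemmas 3 and 4,

$$\#\{i:Z_i(u)>k-x\}=2x^++O_\prec(\sqrt N)\quad\text{for }|x|\prec N^{3/4}.$$

Integrating by parts, at lags $r,r'\le2N^{3/2}$,

$$
\sum_ig_r'(k-Z_i)\,g_{r'}'(k-Z_i)=2\int_0^\infty G_rG_{r'}\,dx+O_\prec\big(\sqrt{N/rr'}\big).
$$

The main term is $G_{r+r'}(0)$. The terms of Eq. (4) other than $v$ are absorbed by the error, because $n\le\sqrt N$. Summing over steps, the predictable covariation of $\tilde M(s)$ and $\tilde M(s')$ is

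$$
\frac{\sqrt{s+s'-2S_{u_0}}-\sqrt{|s-s'|}}{\sqrt{2\pi}}+O_\prec(\sqrt N).
$$

For $\tilde M(s)-\tilde M(s')$, both the predictable variation and $\sum v$ thus equal

$$\sqrt{2|s-s'|/\pi}+O_\prec(\sqrt N).$$

Each single step has $v\prec N^{1/3}\ll N^{2/3}$ and conditional fourth moment $O(v^2)$. So the Lyapunov condition holds, and the martingale central limit theorem [10] gives the finite dimensional convergence.

For $|s-s'|\ge N^{7/6}$, Eq. (5) gives exponential tails on the scale $|s-s'|^{1/4}$, with no factor $N^{o(1)}$. Shorter increments are $o(N^{1/3})$ by Eq. (7). Dyadic chaining now gives tightness, and the weighted bound for rescaled arguments up to $L$. Beyond $L$ the weighted bound follows from Eq. (7). ∎

*Proof of Theorem 1.* Let $X^N$ be the rescaled volume and $Y^N$ its integral. Lemma 5 and the definition of $b$ give

$$
X^N_\tau=X_0^N+2\big[N^{2/3}\varepsilon\,\tau-Y^N_\tau+B^N(Y^N_\tau)\big]+o(1).
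$$

By Eq. (12) and Lemmas 5 and 6, $X^N\le C_N(1+|Y^N|)^{1/3}$ with $C_N$ tight. So $Y^N$ has tight Lipschitz constants on compact intervals, and the displayed equation makes $X^N$ tight. Every limit point solves Eq. (2) with the stated growth.

For uniqueness, take any such solution. The function $Y$ is strictly increasing, because Eq. (2) does not allow $X$ to vanish on an interval. It is onto $\mathbb R$, because otherwise Eq. (2) would violate either $X\ge0$ or the growth bound. Put $x(s)=X_{\tau(s)}$, so that

$$
x(s)=x(0)+2\big[m\tau(s)-s+B(s)\big].\tag{17}
$$

We have $d\tau\ge ds/x$, with equality where $x>0$.

Let $\tilde x$ be a second solution and $\Delta=x-\tilde x$. Where $\Delta>0$,

$$d\Delta\le2m\Big(\frac1x-\frac1{\tilde x}\Big)ds\le-\frac{2m\Delta}{x^{2}}\,ds.$$

If $\Delta$ were positive somewhere, it would grow at least like $\exp(c|s|^{1/3})$ as $s\to-\infty$. This contradicts $\Delta\le x$. By symmetry $x=\tilde x$, and then $\tau=\tilde\tau$.

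As for the price, reversing all the signs $a_i(t)$ in one step reverses $A(t)$ and leaves the scores unchanged. Given the scores and all the $|A(t)|$, the returns therefore have independent fair signs. We have $|A|\prec N^{1/6}$, and $|\sum(A^2-n)|\prec N^{5/6}\ll N^{4/3}$ over $O(N)$ steps. The invariance principle, applied conditionally, gives $W(Y_\tau)$ with $W$ independent of $X$. ∎

*Proof of Theorem 2.* By uniqueness and the stationary increments of $B$, the process $x(s)$ is stationary. For $\theta>0$ put

$$Q_\theta=\sup_{r\ge0}[-B(-r)-\theta r].$$

This has the law of $\theta^{-1/3}Q_1$, and $Q_1>0$ almost surely. The standard estimate for this Gaussian supremum [11] is

$$
\log\mathrm{Prob}\{Q_1>z\}\sim-\inf_{r>0}\frac{(z+r)^2}{2\sqrt{2r/\pi}}=-\frac29\sqrt{3\pi}\,(2z)^{3/2}.
$$

For every $\lambda>m$,

$$
2Q_1\le x(0)\le\lambda+2Q_{1-m/\lambda}.\tag{18}
$$

The lower bound follows from Eq. (17), since $x\ge0$ and $\tau$ increases. For the upper bound, go back to the last $s\le0$ with $x(s)\le\lambda$, which exists by the growth condition, and use $d\tau\le ds/\lambda$ after it.

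So $x(0)$ is integrable, and Eq. (17) gives $mE\tau(1)=1$. Hence Eq. (3) defines a probability law. For $f(0)=0$ it gives

$$
Ef(X_0^*)=m\,E\big[f(x(0))/x(0)\big].\tag{19}
$$

In the game, $U_i^2$ has drift at most $-2\varepsilon|U_i|+N+1$. For rational $\varepsilon$ the scores can be confined to a lattice, so stationary laws exist by Foster's criterion. For any $\varepsilon$, every stationary law has $E|U_i|\le(N+1)/2\varepsilon$, so it satisfies the hypothesis of Theorem 1.

Let $\Phi$ be a continuous functional of the rescaled paths with values in $[0,1]$. Its stationary mean equals its expected average over the first $N^7/\varepsilon$ time origins. Since $|b_t|\prec N^4$, the volume $N^8$ is reached at time $(1+o(1))N^7/\varepsilon$.

Cut $[N^7,N^8]$ into volume blocks of length $N^{4/3}$. Theorem 1 applies uniformly to them, because $s_*$ is arbitrary. By Fatou's lemma, the lower limit of the stationary mean is at least the right side of Eq. (3). The same bound for $1-\Phi$ gives convergence. The claim on $A(t)$ follows because it is a sum of $n_t$ independent signs.

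Equations (18) and (19) prove (d), on letting $\lambda\to\infty$ after $x\to\infty$. They also give

$$K(m)=3E(X_0^*)^2/m^2=3Ex(0)/m.$$

This exceeds 3 because $X_0^*$ is not constant. The choice $\lambda=m+m^{1/4}$ gives $K\to3$ as $m\to\infty$. The choice $\lambda=\sqrt m$ gives $mK\to6EQ_1$ as $m\to0$. This proves (a).

Given $X^*$, returns over disjoint intervals are independent centered Gaussians. The covariance of their squares is that of the two integrals of $X^*$. It is positive for short, close intervals because $X^*$ is continuous in mean square and has positive variance. This proves (b). Where $X>0$, the clock $Y$ is a $C^1$ diffeomorphism, so $X$ has the regularity of $B$. This proves (c). ∎

We turn to quenched strategies, including fixed $N/P$ as in Ref. [3]. Here we do not obtain the limit process, but we prove that anomalous fluctuations persist. Let $\langle\cdot\rangle$ now denote any subsequential limit of expected time averages, at fixed strategies.

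**Theorem 3.** *Consider the game (1) with $P\ge2N$ and $0<\varepsilon\le N^{-2/3}$. With probability $1-o(1)$ over the strategies, for all initial scores, $\langle A^2\rangle\asymp\langle n\rangle\asymp N\varepsilon$ and*

$$
\frac{\langle A^4\rangle}{\langle A^2\rangle^2}\ge\frac c{N\varepsilon}\min\Big\{N^{1/3},\Big(\frac P{\log N}\Big)^{1/6}\Big\},
$$

*with absolute constants.*

For $P\ge N^2\log N$ this has the order $1/m$ found in Theorem 2. At fixed $N/P\le1/2$, the volume and the kurtosis both diverge when $N^{-1}\ll\varepsilon\ll N^{-5/6}(\log N)^{-1/6}$.

*Proof.* Let an overline denote the average over $\mu$. With high probability the matrix $J_{ij}=\overline{a_ia_j}$ has its spectrum in a fixed interval $[c,C]$ with $c>0$ [12]. By Hoeffding's inequality, all overlaps of two or four distinct strategies have modulus at most

$$\delta=C\sqrt{\log N/P}+1/N.$$

Let $\phi^*$ minimize $\frac12\phi\cdot J\phi-\varepsilon\sum_i\phi_i$ over $\phi\ge0$, and put $d=\varepsilon\mathbf 1-J\phi^*$. Then $d\le0$ and $d\cdot\phi^*=0$. It follows that $\|\phi^*\|\asymp\varepsilon\sqrt N=o(1)$ and $\sum_i\phi_i^*\asymp N\varepsilon$.

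The vector $R=U-td$ has bounded increments and drift $-J(\phi-\phi^*)$, and $R\cdot(\phi-\phi^*)\ge0$. So $E[R\cdot J^{-1}R]=O(t)$, and $\langle\phi\rangle=\phi^*$. Since $E[A^2|U]=\phi\cdot J\phi\asymp n$, the first claim follows. So does $\langle n^2\rangle\le C\langle A^4\rangle$.

Define $\ell$ by $\delta=c_0\ell^{-3/2}$, with $c_0$ a small constant, and let $V=\sum_i\min(U_i^+,\ell)$. The nonnegative quantity $\sum_i\int_0^{U_i}\min(z^+,\ell)\,dz$ has conditional drift at most

$$-V/2+\delta\ell n^2+E\big[(n_t+n_{t+1})(|A|+\varepsilon)^2\,\big|\,U\big].$$

Its time averaged drift is nonnegative. Hence $\langle V\rangle\le C\langle A^4\rangle$.

Let $f$ be smooth and nondecreasing, equal to $e^z$ for $z\le0$ and constant for $z\ge1$. Set

$$
\Sigma=\ell+\sum_if(U_i/\ell),\qquad y=\ell\log\frac{\Sigma}{3\ell},\qquad w_i=\frac{\partial y}{\partial U_i},\qquad\alpha=\sum_iw_ia_i .
$$

Then $0\le w_i\le C/\ell$ and $\sum_iw_i\le C$. Taylor's formula gives

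$$
\Delta y=-\alpha A+\frac{A^2}{2\ell}\Big(\frac{\sum_if''(U_i/\ell)}\Sigma-\alpha^2\Big)+O\big(\varepsilon+|A|^3/\ell^2\big).
$$

Here $\sum_if''=\Sigma-\ell+O(n)$. Conditionally on $U$,

$$
E\alpha A=\frac{n+O(V/\ell)}{\Sigma}+O(\delta n),\qquad EA^2=n+O(\delta n^2),\qquad E\alpha^2A^2\le C\Big(\frac n\ell+\delta n^2\Big).
$$

Since $A$ is an integer, $|A|^3\le A^4$. Therefore

$$
E\Delta y=\frac n{2\ell}\big(1-e^{-y/\ell}\big)+O\Big(\varepsilon+\delta n+\frac{V+n^2+EA^4}{\ell^2}\Big).\tag{20}
$$

The leading term repels $y$ from zero, and only the error term can hold it back.

Consider the convex function $\sqrt{\ell+y^2}$, whose slope is at most one in modulus. The leading term of Eq. (20) and the convexity remainder both add nonnegative amounts to its drift. The first adds at least $cn\ell^{-3/2}$ when $|y|\ge\sqrt\ell$. The same holds for the variable $y'$ built with $\ell/2$ in place of $\ell$.

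Suppose instead that $|y|,|y'|<\sqrt\ell$ and $1\le n\le\sqrt\ell$. The condition on $y'$ gives $\sum_{U_i\le0}e^{2U_i/\ell}\ge\ell/2$, so $\sum_iw_i^2\ge c/\ell$. For small $c_0$,

$$E\alpha^2A^2\ge n\sum_iw_i^2-C\delta n^2\ge cn/\ell.$$

Also $EA^4\le Cn^2$ and $\Delta y=-\alpha A+O(\varepsilon+A^2/\ell)$, so $E(\Delta y)^2\ge cn/\ell$. Since $|\Delta y|\le C\sqrt\ell$, the convexity remainder is at least $c(\Delta y)^2/\sqrt\ell$. It again adds $cn\ell^{-3/2}$ to the drift.

The two convex functions are bounded at fixed $N$, so their average drifts vanish. Using $\langle n\mathbf 1_{n>\sqrt\ell}\rangle\le\langle n^2\rangle/\sqrt\ell$ and $\varepsilon\le C\delta\langle n\rangle$, we get

$$
c\,\ell^{-3/2}\langle n\rangle\le C\delta\langle n\rangle+C\ell^{-2}\langle A^4\rangle .
$$

For small $c_0$ this gives $\langle A^4\rangle\ge c\sqrt\ell\,\langle n\rangle$, and $\sqrt\ell\asymp\delta^{-1/3}$. ∎

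These results confirm two ideas of Ref. [3] in the regime considered here. Volatility feedback produces anomalous fluctuations in a window that closes with the system size, and it does so through the volume. The signal to noise argument of Ref. [3] relies on overlaps of order $P^{-1/2}$ between strategies. Theorem 1 shows that such overlaps are not necessary, since they vanish in the dilute game. Our results do not test the exponent $1/4$ proposed there for the width of the window in the presence of producers.

We conclude that a rough stochastic volatility model follows from the learning rule of the dilute GCMG, with a single parameter tuned and with all exponents and constants determined. The limit does not capture every empirical feature: its volatility has a lighter tail than a power law, and its Hurst index is above the value near $0.1$ reported in Ref. [2]. Whether Eq. (2) still holds at fixed $N/P$, and how producers and a finite learning rate change it, remain open.

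---

[1] R. Cont, Quant. Finance **1**, 223 (2001).

[2] J. Gatheral, T. Jaisson and M. Rosenbaum, Quant. Finance **18**, 933 (2018).

[3] D. Challet and M. Marsili, *Criticality and finite size effects in a simple realistic model of stock market*, e-print cond-mat/0210549 (2002).

[4] D. Challet, A. De Martino, M. Marsili and I. Pérez Castillo, e-print cond-mat/0407595 (2004), Sec. III.

[5] J.-P. Bouchaud, I. Giardina and M. Mézard, Quant. Finance **1**, 212 (2001).

[6] T. Jaisson and M. Rosenbaum, Ann. Appl. Probab. **26**, 2860 (2016); O. El Euch, M. Fukasawa and M. Rosenbaum, Finance Stoch. **22**, 241 (2018).

[7] A. Dembo and L.-C. Tsai, Ann. Probab. **45**, 4529 (2017); e-print arXiv:1503.03581.

[8] R. McCrickerd, e-print arXiv:1902.01673 (2019).

[9] R. O'Donnell, *Analysis of Boolean Functions*, Chap. 9, Cambridge University Press (2014).

[10] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*, Chap. 3, Academic Press (1980).

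[11] N. G. Duffield and N. O'Connell, Math. Proc. Camb. Phil. Soc. **118**, 363 (1995); J. Hüsler and V. Piterbarg, Stoch. Proc. Appl. **83**, 257 (1999).

[12] M. Rudelson and R. Vershynin, Comm. Pure Appl. Math. **62**, 1707 (2009).
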